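**THE NUMBER OF CORRECTIONS OF DETERMINISTIC GRADIENT ALGORITHMS FOR FINITE SYSTEMS OF INEQUALITIES PRESENTED IN ARBITRARY ORDER**

Claude

*Autonomous unpublished manuscript*

*Cybernetics and Control Theory*

**Abstract.** An algorithm is shown $m$ convex quadratic inequalities in an order it does not control, and it learns only their indices, thresholds, values and gradients at its current vector. For a fixed relative margin and unrestricted dimension, we prove that the optimal number of corrections of deterministic algorithms has order $\min\{\kappa,\ m\sqrt{2^m\kappa}\}$, where $\kappa$ is the normalized squared distance to a solution. Smooth convex inequalities are strictly harder for every fixed $m\ge2$. For $m$ near $\log_2\kappa/\log_2\log_2\kappa$ they require $\kappa^{1-o(1)}$ corrections, while quadratic ones require $\kappa^{1/2+o(1)}$.

**1°.** Consider, in a Euclidean space $\mathfrak R$, a system of inequalities

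$$\psi_i(x)<\alpha_i,\qquad i=1,\dots,m,\tag{1}$$

with unknown functions $\psi_i$ and with $\alpha_i\ge\alpha>0$. A starting vector $x_0$ and a number $\rho$, $0<\rho<1$, are given. As in Yakubovich's paper [1], we assume that some unknown vector $x_*$ solves the system with a margin:

$$\psi_i(x_*)<\rho^2\alpha_i\quad(i=1,\dots,m),\qquad |x_0-x_*|^2\le\kappa\alpha.\tag{2}$$

Here $\kappa\ge1$. At time $t=0,1,\dots$ the algorithm names a vector $x_t$. An unknown rule, which may depend on $x_0,\dots,x_t$, then presents an index $i=i_t$. The algorithm receives $i$, $\alpha_i$, $\psi_i(x_t)$ and $\nabla\psi_i(x_t)$. It is deterministic and may remember everything. The rule is unrestricted; in particular, it need not return to an index.

The algorithm is **finitely convergent** if, from some time on, $x_t$ is constant and satisfies the inequalities presented. Its **number of corrections** $r$ is the number of distinct vectors $x_t$. Our main case is

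$$\psi_i(x)=(K_i(x-a_i),\,x-a_i),\qquad 0\le K_i=K_i^*\le I.\tag{3}$$

For fixed $\rho$, let $r_{\rm quad}(m,\kappa)$ be the least $r$ that an algorithm can guarantee for all systems (1)–(3), all rules and all dimensions.

Theorem 1 of [1], with $H=I$ and $\beta_t=1-\rho$, gives a gradient algorithm that changes its vector at most $\kappa(1-\rho)^{-2}$ times. This estimate holds for countably many inequalities, and its order in $\kappa$ is then optimal [2]. A finite system is handled in [1] by running through it cyclically. In an adaptive system, however, the order is chosen by the environment. We ask how much is gained from the sole fact that only $m$ different inequalities occur.

Faster methods are known when the order is favourable. If it is cyclic, one can hold the vector fixed during a cycle and apply Nesterov's minimax method ([3], §2.3). This takes $O(\sqrt\kappa)$ corrections for any $m$. If the largest function is always shown, the problem is one of piecewise smooth minimization. For that problem Lin and Zhang [4] obtain, under quadratic growth, an accelerated estimate linear in the number of pieces. In a different model, changes of a communication network are known to obstruct acceleration [5]. For an arbitrary order we know of no earlier estimate that improves the order $\kappa$ of [1].

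In 2° we prove that $r_{\rm quad}(m,\kappa)$ has order $\min\{\kappa,\ m\sqrt{2^m\kappa}\}$. Thus acceleration is possible for every fixed $m$, but its cost is exponential in $m$. Already $\log_2\kappa$ inequalities are as hard as countably many. In 3° we show that quadratic functions are not the worst case among smooth convex ones, although they are for $m=1$.

Several tools below are borrowed. Formula (5) is an accelerated level step, as in Lan [6]. The lower bounds use the resisting oracle of [2] and the chain function of [3]. Placing each link of a chain in functions that have not just been examined is a device of Woodworth and Srebro [7]. The tree in Theorem 2 is Fenwick's binary indexed tree [8], and the local smoothing in Theorem 3 follows Guzmán and Nemirovski [9].

**2°.** We begin with the algorithm. The gradient of a quadratic function $\psi$ is affine, and

$$\psi(x)-\psi(x')=\tfrac12\big(\nabla\psi(x)+\nabla\psi(x'),\,x-x'\big).\tag{4}$$

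Hence reports on $\psi$ at several points determine $\psi$ and its full gradient on the affine hull of those points.

The algorithm stores the following objects:

- a vector $z$, initially $x_0$, and the affine hull $E$ of all values taken by $z$ so far;
- for each $i$, the affine hull $M_i$ of the points at which inequality $i$ was reported violated, initially empty;
- for each set $A$ of indices, a vector $y_A$, initially $x_0$, and a counter $n_A$, initially $0$.

It repeatedly forms the set $A=\{i: M_i=E\}$ and performs one of two operations.

(a) Suppose that $\psi_i(y_A)<\alpha_i$ for all $i\in A$. Choose $x\in E$ that also satisfies these inequalities and lies in no $M_i$ with $i\notin A$. Name $x$ until some inequality $i$ is reported violated, and then adjoin $x$ to $M_i$.

(b) Otherwise increase $n_A$ by one, and put $\theta=2/(n_A+1)$ and

$$\begin{gathered}w=(1-\theta)y_A+\theta z,\qquad z^+=\Pr\nolimits_D z,\qquad y_A^+=(1-\theta)y_A+\theta z^+,\\ D=\{u:\ \psi_i(w)+(\nabla\psi_i(w),u-w)\le\rho^2\alpha_i\ \text{ for all } i\in A\}.\end{gathered}\tag{5}$$

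Here $\Pr_D$ is the nearest-point projection onto $D$. Replace $z$ and $y_A$ by $z^+$ and $y_A^+$, and update $E$. This operation names no vector and takes no time step.

The first operation is (a), with $A=\varnothing$ and $x=x_0$.

**Theorem 1.** *For every system (1)–(3) and every rule of presentation, the algorithm (a), (b) is finitely convergent. It changes its vector only after a violation, and the number of violations is at most*

$$m\left(2^m+2\sqrt{\frac{2^m\kappa}{1-\rho^2}}\right).$$

*The algorithm does not use the value of $\kappa$.*

**Proof.** The sets $M_i$ and the points $y_A$, $w$ always lie in $E$. By (4), the test and formula (5) therefore use only known quantities. The choice in (a) is possible, since finitely many proper affine subspaces of $E$ cannot cover a nonempty relatively open set.

By convexity and (2), $x_*\in D$. Consequently

$$|z^+-x_*|^2\le|z-x_*|^2-|z^+-z|^2.$$

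Let $P_A$ be the sum of $|z^+-z|^2$ over all operations (b) performed with the set $A$. Then $\sum_AP_A\le\kappa\alpha$.

Fix $A$ and $i\in A$. Put $f=\psi_i-\rho^2\alpha_i$, and let $\ell$ be the linearization of $f$ at $w$. By (3), $\ell(u)\le f(u)\le\ell(u)+|u-w|^2$ for all $u$. Also $y_A^+-w=\theta(z^+-z)$ and $\ell(z^+)\le0$. Hence

$$f(y_A^+)\le(1-\theta)\ell(y_A)+\theta\ell(z^+)+\theta^2|z^+-z|^2\le(1-\theta)f(y_A)+\theta^2|z^+-z|^2.$$

For the $n$-th operation with the set $A$, multiplication by $n(n+1)$ gives

$$n(n+1)f(y_A^+)\le(n-1)n\,f(y_A)+4|z^+-z|^2.$$

Operations with other sets move $z$ but leave $y_A$ unchanged, so these inequalities telescope. After $n$ operations with the set $A$ we have $n(n+1)f(y_A)\le4P_A$ for every $i\in A$.

A further operation with $A$ occurs only if $f(y_A)\ge(1-\rho^2)\alpha$ for some $i\in A$. Therefore

$$n_A\le1+2\sqrt{\frac{P_A}{(1-\rho^2)\alpha}}.$$

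Sum over the $2^m-1$ nonempty sets and use the Cauchy–Schwarz inequality. The total number $S$ of operations (b) satisfies

$$S\le2^m-1+2\sqrt{2^m\kappa/(1-\rho^2)},\qquad\text{and}\qquad \dim E\le S.$$

An inequality violated in (a) has index $i\notin A$. Thus $x\notin M_i$, and the dimension of $M_i$ rises by one (we take $\dim\varnothing=-1$). So there are at most $m(S+1)$ violations. After the last one, finitely many operations (b) lead to an operation (a) that never ends. ∎

Treating all subsets $A$ separately may look wasteful. The next theorem shows that neither the factor $2^{m/2}$ nor the factor $m$ can be removed.

**Theorem 2.** *Let $m\ge3$. For every deterministic algorithm there are a system (1)–(3), in a space of sufficiently large finite dimension, and a rule of presentation for which either the algorithm is not finitely convergent or*

$$r\ge10^{-5}\min\{\kappa,\ m\sqrt{2^m\kappa}\}.$$

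*The $\psi_i$ can be taken to be squared distances to affine subspaces passing through $x_*$.*

In this case a gradient gives the exact projection onto a subspace. The bound therefore covers block Kaczmarz methods with any deterministic extrapolation.

**Proof.** We may take $x_0=0$ and $\alpha_i=\alpha=1$. Number the inequalities $0,\dots,m-1$, and call these numbers colours. Fix an integer $n\ge m$ and put $h=25\sqrt n$.

Call the first occurrence of a vector a *query*. A repeated vector always receives the answer it received before. We shall answer every query by a violated inequality, building the system as we go.

*The system.* We grow a tree with root $0$. Every other vertex $v$ has a parent $p(v)$, a height $h_v>0$, a unit vector $e_v$, and a set of colours on the edge $(p(v),v)$. The vectors $e_v$ are mutually orthogonal. Put

$$\xi_0\equiv1,\qquad \xi_v(x)=\frac{(x,e_v)}{h_v},\qquad d_v=\xi_{p(v)}-\xi_v,\qquad \psi_i(x)=\sum_v\frac{d_v(x)^2}{|\nabla d_v|^2},$$

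where the sum is over the edges carrying colour $i$.

Edges with a common colour will have no common endpoint. Hence $\psi_i$ is the squared distance to the affine subspace on which the corresponding $d_v$ vanish. All these subspaces contain $x_*=\sum_v h_ve_v$. Heights will not increase away from the root, so

$$|\nabla d_v|^{-2}\ge h_v^2/2.\tag{6}$$

When a vertex $v$ is created we observe two conditions.

(i) The vector $e_v$ is orthogonal to all queries made so far, including one that awaits its answer.

(ii) The new edge carries only colours that have not been used to answer a query since $p(v)$ was created.

Suppose that the new edge carries colour $i$, and that an earlier query $x$ was answered with $i$. By (ii), $p(v)$ is not the root and was created after that answer. By (i), $\xi_{p(v)}(x)=\xi_v(x)=0$. The new term of $\psi_i$ thus vanishes at $x$ together with its gradient. So all earlier answers remain correct, and the deterministic algorithm has the same run on the completed system.

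*The stages.* For $s=1,\dots,2^m-1$, let $A_s$ be the set of positions of the ones in the binary expansion of $s$. Stage $s$ uses only colours from $A_s$.

Let $j=\min A_s$. The stage begins by creating a vertex $s$ with parent $s-2^j$, height $2^{j/4}h$, and the single colour $j$. None of the numbers $s-2^j,\dots,s-1$ has a one in position $j$, so (ii) holds. No other edge at $s-2^j$ has colour $j$: the edges to its other numbered children have different colours, and its remaining edges have colours greater than $j$. The path from $0$ to $s$ has exactly one edge of each colour in $A_s$.

Put $b=\lfloor|A_s|/3\rfloor$. If $b=0$, the stage ends. Otherwise we build a chain $v_1=s,v_2,\dots,v_n$ and answer $b$ queries at each of its vertices.

Call a colour in $A_s$ *free* at $v_l$ if it is not on the edge entering $v_l$ and has not been used to answer a query since $v_l$ was created. Initially at least $2b$ colours are free, and each answer removes at most one. After $b$ answers, if $l<n$, we attach $v_{l+1}$ to $v_l$, with height $h$ and with $b$ free colours on its edge.

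A query $x$ at $v_l$ is answered as follows. If $\psi_i(x)\ge1$ in the current tree for some $i\in A_s$, present that $i$. Otherwise we claim that $\xi_{v_l}(x)>1/2$.

Indeed, $1-\xi_{v_l}(x)$ is the sum of the $d_v(x)$ along the path from $0$ to $v_l$. By (6), the edge of colour $j$ between $0$ and $s$ has $|d_v(x)|<\sqrt2\,2^{-j/4}/h$. These edges together contribute less than $9/h$. Each chain edge carries $b$ colours from $A_s$. Summing over the chain edges and using (6), we get

$$\frac{bh^2}{2}\sum d_v(x)^2\le\sum_{i\in A_s}\psi_i(x)<|A_s|\le5b.$$

By the Cauchy–Schwarz inequality the chain contributes at most $\sqrt{10n}/h$. The total is less than $(9+\sqrt{10})/25<1/2$, which proves the claim.

Now attach to $v_l$ a leaf of height $3$ with one free colour $i$, and present $i$. By (i) the leaf has $\xi=0$ at $x$, so (6) gives $\psi_i(x)\ge\frac92\cdot\frac14>1$. Since only free colours are placed on chain edges and leaves, condition (ii) and the disjointness of edges with a common colour are preserved.

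*The count.* The construction answers

$$N=n\sum_s\lfloor|A_s|/3\rfloor$$

queries. An algorithm that makes fewer queries violates an inequality at every moment and is not finitely convergent. Otherwise $r\ge N$, and the rule may be continued arbitrarily. Any dimension exceeding the total number of vertices and queries suffices for (i).

We have

$$nm2^m/24\le N\le nm2^m/6.$$

The upper bound follows from $\sum_s|A_s|=m2^{m-1}$. For $m\ge6$, the lower bound follows from $\lfloor a/3\rfloor\ge(a-2)/3$. For $m=3,4,5$, the sum $\sum_s\lfloor|A_s|/3\rfloor$ equals $1,5,16$.

There are $2^{m-1-j}$ numbered vertices of height $2^{j/4}h$, at most $(n-1)2^m$ further chain vertices, and at most $N$ leaves. Therefore

$$|x_*|^2\le2h^22^m+h^2(n-1)2^m+9N\le900\,n^22^m.$$

Thus $r\ge nm2^m/24$ whenever $n\ge m\ge3$ and $900n^22^m\le\kappa$.

If $\kappa\ge900m^22^m$, take $n=\lfloor\sqrt{2^{-m}\kappa}/30\rfloor$. Then $n\ge m$ and $n\ge\sqrt{2^{-m}\kappa}/40$, which gives $r\ge m\sqrt{2^m\kappa}/960$.

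If $64800\le\kappa<900m^22^m$, use only $\mu$ inequalities, where $\mu\ge3$ is the largest integer with $900\mu^22^\mu\le\kappa$. Take $n=\mu$ and let the other functions be zero. By maximality $\kappa<3200\mu^22^\mu$, so $r\ge\kappa/76800$.

If $\kappa<64800$, the assertion follows from $r\ge1$. ∎

**Corollary 1.** *There is an absolute constant $c>0$ such that, for all $m\ge1$ and $\kappa\ge1$,*

$$c\,\min\{\kappa,\ m\sqrt{2^m\kappa}\}\le r_{\rm quad}(m,\kappa)\le4(1-\rho)^{-2}\min\{\kappa,\ m\sqrt{2^m\kappa}\}.$$

**Proof.** For the upper bound, use the algorithm of [1] if $\kappa\le m^22^m$, and Theorem 1 otherwise. For $m\ge3$ the lower bound is Theorem 2. For $m\le2$ it is the classical bound of order $\sqrt\kappa$ for one quadratic function, which is also the case $m=1$, $k=2$ of the construction in Theorem 3 below. ∎

**3°.** Now replace (3) by the wider assumption

$$\psi_i\in C^2,\qquad\psi_i\ge0,\qquad0\le\nabla^2\psi_i\le2I,\tag{7}$$

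and denote the corresponding optimal number of corrections by $r_{\rm conv}(m,\kappa)$. Such functions satisfy $|\nabla\psi_i|^2\le4\psi_i$. Theorem 4 of [1] therefore gives $r_{\rm conv}\le1+4\kappa(1-\rho^2)^{-2}$. For $m=1$, both $r_{\rm conv}$ and $r_{\rm quad}$ have order $\sqrt\kappa$ [3].

In Theorem 2 each inequality served as one binary digit of a counter. Under (7), an inequality can serve as a digit in a large base $k$.

**Theorem 3.** *Let $m\ge1$ and $k\ge2$ be integers, and let $\kappa\ge2\cdot4^m\,256^{k+1}k^{m-1}$. Then*

$$r_{\rm conv}(m,\kappa)\ge2^{-m-2}\sqrt{k^{m-1}\kappa}.$$

**Proof.** Again take $x_0=0$ and $\alpha_i=1$. Put

$$n=\left\lfloor\sqrt{\kappa/(2\cdot4^mk^{m-1})}\right\rfloor\ge16^{k+1},\qquad h=2^m\sqrt n.$$

Take the complete $k$-ary tree of depth $m-1$, and hang a path of $n$ edges from each of its leaves. Number the vertices $0,1,\dots,N$ in depth-first order, starting at the root. Then $nk^{m-1}\le N\le2nk^{m-1}$. We first define functions of $\xi=(\xi_1,\dots,\xi_N)$, with the convention $\xi_0=h$.

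If $v$ has depth $j$, $1\le j\le m-1$, and is the $\nu$-th child of $p(v)$, put $\ell_v(\xi)=4^{-\nu}(\xi_{p(v)}-\xi_v)$. Then $|\nabla\ell_v|<1/2$. Let

$$F_j=\max\Big\{0,\ \max_{v\text{ of depth }j}(\ell_v-1)\Big\}.$$

To obtain $G_j$, form the envelope $\min_\eta\{F_j(\eta)+|\xi-\eta|^2\}$ and convolve it with a smooth probability density supported in the ball of radius $1/4$ about zero. The function $G_j$ satisfies (7).

The minimizer $\eta$ lies within $1/4$ of $\xi$. This gives the smoothing three properties:

- If two convex $1/2$-Lipschitz functions agree on the unit ball about $\xi$, their smoothings agree near $\xi$.
- A lower bound for $F_j$ on that ball is a lower bound for $G_j(\xi)$.
- The smoothing of a function independent of a coordinate is independent of that coordinate.

Finally, let

$$G_m(\xi)=\tfrac14\sum(\xi_{p(v)}-\xi_v)^2,$$

with the sum over the edges of the hanging paths. This function has the form (3). All the $G_j$ vanish at $\xi_*=(h,\dots,h)$, and $|\xi_*|^2=h^2N\le\kappa$.

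*Claim.* If $\xi_u=0$ for all $u\ge v$, where $1\le v\le N$, then for some $j$ we have $G_j(\xi)\ge1$ and $\partial G_j(\xi)/\partial\xi_u=0$ for all $u>v$.

Let $v_0=0,v_1,\dots$ be the path from the root to $v$. Suppose first that $\xi_{v_j}<\xi_{v_{j-1}}/2$ for some $j\le m-1$ on this path, and take the least such $j$. Then

$$g:=\xi_{v_{j-1}}\ge2^{2-m}h\ge4^{k+2}.$$

If $v_j$ is the $\nu$-th child of its parent, then $\ell_{v_j}(\xi)>4^{-\nu}g/2\ge8$.

Consider a vertex $u>v$ of depth $j$. Either $u$ is a later sibling of $v_j$, and then $\ell_u(\xi)\le4^{-\nu}g/4$, or $p(u)>v$, and then $\ell_u(\xi)=0$. In both cases $\ell_{v_j}(\xi)-\ell_u(\xi)>4$. On the unit ball about $\xi$, therefore, $F_j\ge6$, and $F_j$ does not change if the terms with $u>v$ are deleted. The three properties above give the claim.

Suppose now that there is no such $j$. Since $\xi_v=0$, the vertex $v$ lies on a hanging path whose top has coordinate at least $2^{1-m}h=2\sqrt n$. The Cauchy–Schwarz inequality gives $G_m(\xi)\ge1$. Every hanging edge with an endpoint $u>v$ has both coordinates equal to zero, so the required derivatives vanish. The claim is proved.

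Put $\psi_j(x)=G_j((x,e_1),\dots,(x,e_N))$, with orthonormal vectors $e_v$ chosen during the run. When the $v$-th query arrives, choose $e_v$ orthogonal to $e_1,\dots,e_{v-1}$ and to the first $v$ queries. Present the index $j$ given by the claim. The inequality is violated, and the reported value and gradient do not depend on $e_{v+1},\dots,e_N$. Repeated vectors receive their earlier answers.

Condition (2) holds with $x_*=h\sum_ve_v$. As in Theorem 2, a finitely convergent algorithm must have

$$r\ge N\ge nk^{m-1}\ge2^{-m-2}\sqrt{k^{m-1}\kappa}.\qquad∎$$

**Corollary 2.** *Let $\rho$ be fixed and let $\kappa\to\infty$. For each fixed $m$ there is $c_m>0$ such that*

$$r_{\rm conv}(m,\kappa)\ge c_m\sqrt\kappa\,(\log\kappa)^{(m-1)/2},\qquad\text{whereas}\qquad r_{\rm quad}(m,\kappa)=O(\sqrt\kappa).$$

*For $m=\lfloor\log_2\kappa/\log_2\log_2\kappa\rfloor$,*

$$r_{\rm conv}(m,\kappa)=\kappa^{1-o(1)},\qquad\text{whereas}\qquad r_{\rm quad}(m,\kappa)=\kappa^{1/2+o(1)}.$$

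**Proof.** The assertions on $r_{\rm quad}$ follow from Corollary 1. Put $L=\log_2\kappa$. For fixed $m$, apply Theorem 3 with $k=\lfloor L/9\rfloor$.

In the second case take $k=m$. The hypothesis of Theorem 3 holds for large $\kappa$, because

$$9+10m+m\log_2m\le L-\frac{L\,(\log_2\log_2L-10)}{\log_2L}+9\le L.$$

Since $m\log_2m=(1-o(1))L$ and $m=o(L)$, the theorem gives $r_{\rm conv}\ge\kappa^{1-o(1)}$. The upper bound of order $\kappa$ was noted after (7). ∎

**Remark.** The proof of Theorem 1 applies unchanged in a real Hilbert space. Its algorithm uses exact arithmetic and stores past gradients, whereas those of [1] keep only the current vector. The lower bounds are proved for deterministic algorithms only. For the class (7) with fixed $m\ge2$, we have not found an upper bound matching Theorem 3.
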